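# Diagnosing Falsified Instrumental Variable Models with Random Coefficient First Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

When an overidentified instrumental variable model is refuted, can the data say whether invalid instruments or heterogeneous treatment effects are to blame? We give conditions under which they can. Suppose the instruments are continuous and independent of the unobservables, each unit has its own linear first stage, and direct effects are linear and mean independent of the first stage coefficients. No instrument needs to be excluded. With linear potential outcomes and under moment conditions, the identified set for the mean direct effects is a translate of the subspace shared by the first stages of all units. With one treatment, the mean direct effects and the average treatment effect are point identified whenever the first stage slope vectors are not all proportional, however treatment effects are correlated with them. The falsification adaptive set is then a single point. Under a support condition, the characterization of the direct effects extends to nonparametric potential outcomes. Finally, we find a sharp threshold for root-$n$ estimation in the linear model with one treatment, bounded instruments, and bounded first stage coefficients whose slopes stay away from zero and from proportionality. If the instruments have more than enough range to move every unit to a common treatment level, the minimax rate is $n^{-1/2}$. If they have less than enough, it is polynomially slower, even when all instruments are known to be valid.

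**JEL classification:** C14; C21; C26; C36

**Keywords:** Instrumental Variables, Exclusion Restriction, Random Coefficients, Falsification, Minimax Estimation

## 1 Introduction

Different instruments for the same treatment often give different estimates. Researchers usually offer one of two explanations. Some instruments may affect the outcome directly. Or treatment effects may be heterogeneous, so that valid instruments average them differently. The classical overidentification test cannot tell these explanations apart.

Masten and Poirier (2018), henceforth MP, ask what can be learned after such a refutation. In the constant effects linear model, they weaken the exclusion restrictions until the data no longer reject them. The minimal relaxations form the *falsification frontier*, and the treatment effects they allow form the *falsification adaptive set* (FAS). The answer is a set because the data do not reveal which relaxation is right. With one treatment, the identified set for the vector of direct effects is a whole line, and the true relaxation need not be on the frontier. Their linear analysis also leaves out treatment effects that are correlated with responses to the instruments, which is the case behind the second explanation.

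We show that first stage heterogeneity, which creates the second explanation, can also resolve the ambiguity. We let each unit have its own linear first stage. We assume the instruments are independent of the unobservables and have rich support. Every instrument may have a linear direct effect of any size, provided these effects are mean independent of the first stage coefficients. Under moment conditions, we obtain three results.

First, with linear potential outcomes, the mean direct effects are identified exactly up to the subspace that all units' first stages have in common (theorem 1). With one treatment, this subspace is trivial unless all first stage slope vectors are proportional. When it is trivial, the average treatment effect is point identified, and each 2SLS estimand splits into the average effect, an identified heterogeneity bias, and an identified exclusion bias. MP's line is what remains in the proportional case.

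Second, suppose the instruments have full support, or can move every unit through a common range of treatments. Then the same characterization holds when each unit has an unrestricted potential outcome function (theorem 2). When the common subspace is trivial, we also identify a positively weighted dose-response function, for any number of treatments and without first stage monotonicity.

Third, we study estimation with one treatment and linear potential outcomes. Under the common range condition and nonproportional slopes, the average effect and the direct effects are the coefficients of a single linear IV regression with constructed instruments (proposition 1). Over bounded models with slopes bounded away from zero and from proportionality, this condition is the exact threshold for root-$n$ estimation of the average effect. The threshold is the same whether or not exclusion is imposed (theorem 3).

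To see the idea, suppose a unit's treatment is $V+A_1Z_1+A_2Z_2$. Moving the instruments in the direction $(A_2,-A_1)$ leaves its treatment unchanged, so any change in its outcome is a direct effect. If all units share this direction, we learn one combination of the direct effects. If the direction varies across units, we can hope to learn both effects. The difficulty is that the directions are latent, they may form a continuum, and each unit is observed once.

Our assumptions are weaker than MP's on treatment effects. They are stronger on the first stage and on the instruments, where MP use only covariances. The results are intended for continuous treatments. We review the related literature in appendix A. Appendices B–D contain the proofs.

## 2 The Linear Model with Random Coefficients

### 2.1 Model and Identification

Let $X$ be a $K$-vector of treatments and $Z$ an $L$-vector of instruments. Suppose
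$$X=V+A'Z, \tag{1}$$
$$Y(x,z)=U+x'B+z'G. \tag{2}$$
All coefficients are random, and $A$ is an $L\times K$ matrix. We observe the distribution of $(Y,X,Z)$, where $Y=Y(X,Z)$. The average treatment effect is $\beta=\mathbb E(B)$. MP's outcome equation is the case where $B$ and $G$ are constant. We write $|\cdot|$ for the Euclidean norm.

**Assumption A1** (Exogeneity). $Z$ is independent of $(U,V,A,B,G)$.

**Assumption A2** (Sufficient variation). No nonzero polynomial vanishes on the support of $Z$.

**Assumption A3** (Relevance). $A$ has rank $K$ almost surely.

**Assumption A4** (Direct effects). $\mathbb E(G\mid A)=\gamma$ for some unknown $\gamma\in\mathbb R^L$.

**Assumption A5** (Moments). $U,V,B,G$ have moments of all orders, and $\mathbb E\,e^{\epsilon|A|}<\infty$ for some $\epsilon>0$.

A2 holds if the support of $Z$ contains an open set, however small. A4 holds if direct effects are constant, and it places no bound on $\gamma$. The dependence between $(U,B)$ and $(V,A)$ is unrestricted.

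Let $C=G+AB$ be a unit's reduced form slope. The population reduced form and first stage slopes are $\psi=\mathbb E(C)$ and $\pi=\mathbb E(A)$. When $K=1$, MP's falsification adaptive set is the interval spanned by the 2SLS estimands
$$\frac{\psi_\ell}{\pi_\ell}=\beta+\frac{\operatorname{cov}(B,A_\ell)}{\pi_\ell}+\frac{\gamma_\ell}{\pi_\ell},\qquad \pi_\ell\ne0. \tag{3}$$
Either of the last two terms can refute the baseline model. Whether they can be separated depends on the following subspace.

**Definition 1.** The *common first stage space* is
$$\mathcal S=\{d\in\mathbb R^L:\ d\in\operatorname{col}(A)\text{ almost surely}\},$$
where $\operatorname{col}(A)$ is the column space of $A$.

If $A$ is constant, $\mathcal S$ has dimension $K$. If $L>K$ and $A$ has a density, $\mathcal S=\{0\}$.

**Theorem 1.** Suppose (1), (2), and A1–A5 hold.

1. The identified set for $\gamma$ is contained in $\gamma+\mathcal S$. It equals $\gamma+\mathcal S$ if $(A'A)^{-1}$ has moments of all orders.
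2. Suppose $K=1$ and $\mathcal S=\{0\}$. Then $(\beta,\gamma)$ is point identified.
3. Suppose $K=1$ and $\mathcal S\neq\{0\}$, so that $A=Rd$ for a constant vector $d$ and a random scalar $R$. If $1/R$ has moments of all orders, the identified set for $(\beta,\gamma)$ is the line
$$\{(\beta-t\,\mathbb E(1/R),\ \gamma+td):t\in\mathbb R\}.$$

We sketch the argument for $K=1$. For each direction $\theta\in\mathbb R^L$, the data identify the distribution of $\theta'A$ and the regression
$$\mathbb E(\theta'C\mid\theta'A)=\theta'\gamma+\theta'A\cdot\mathbb E(B\mid\theta'A).$$
To replace $\gamma$ by $\gamma+d$, we must subtract $\theta'd/\theta'A$ from the conditional mean treatment effect, for every $\theta$. If a unit's $A$ is not parallel to $d$, this ratio has a nonintegrable pole as $\theta$ rotates. No distribution of treatment effects with a finite mean can supply these corrections.

When $K=1$, the condition $\mathcal S=\{0\}$ is easy to check. It holds if and only if $\mathbb E(AA')$ has rank at least two, and $z'\mathbb E(AA')z$ is the quadratic part of $\mathbb E(X^2\mid Z=z)$.

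The condition also has a familiar interpretation. Suppose the support of $Z$ contains an open set and each instrument weakly raises every unit's treatment. Then $\mathcal S\ne\{0\}$ is equivalent to the monotonicity assumption of Imbens and Angrist (1994), which requires all units to rank the values of $Z$ in the same way. Mogstad, Torgovitsky, and Walters (2021) stress how restrictive this is with several instruments. In our model, its failure makes exclusion restrictions unnecessary.

**Remark 1.** Part 2 continues to identify $\beta$ if an unknown function of $Z$ is added to the outcome equation. This term can represent a common nonlinear direct effect or an additive failure of exogeneity. Indeed, $Y-\mathbb E(Y\mid Z)$ then satisfies (2) and A1–A5 with the same $B$.

**Remark 2.** A4 cannot simply be dropped. When $K=1$, the coefficients $(U+tV,\ B-t,\ G+tA)$ generate the same data for every $t\in\mathbb R$.

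### 2.2 The Falsification Frontier and the Falsification Adaptive Set

Following MP, add the restrictions $|\gamma_\ell|\le\delta_\ell$ for $\ell=1,\dots,L$. The falsification frontier is the set of componentwise minimal $\delta$ at which the model is not refuted. The FAS is the union of the identified sets for $\beta$ along this frontier.

**Corollary 1.** Suppose the assumptions of theorem 1 hold and $K=1$.

1. If $\mathcal S=\{0\}$, the frontier is the single point $(|\gamma_1|,\dots,|\gamma_L|)$ and the FAS is $\{\beta\}$.
2. Under the conditions of part 3 of theorem 1, the FAS is
$$\Big[\min_{\ell:\,d_\ell\ne0}\mathbb E(C_\ell/A_\ell),\ \max_{\ell:\,d_\ell\ne0}\mathbb E(C_\ell/A_\ell)\Big].$$

Part 2 replaces each ratio of means in MP's theorem 2 by a mean of ratios. It reduces to their formula when $A$ is constant.

In part 1, every term of (3) is identified. Given A1–A5, the data therefore say why the baseline model was refuted. They also reveal violations that do not refute it. For example, if $\gamma=t\pi-\operatorname{cov}(A,B)$, all the estimands in (3) equal $\beta+t$ and the classical test has no power. Theorem 1 still recovers $\beta$.

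## 3 Nonparametric Potential Outcomes

Theorem 1 uses linearity of potential outcomes in $x$. We next replace linearity by a support condition. We also give each unit its own first stage link function:
$$X=h(Q'Z),\qquad Y(x,z)=Y(x)+z'G. \tag{4}$$
Here $Q$ is a random $L\times K$ matrix with orthonormal columns, and $h(\cdot)$ and $Y(\cdot)$ are jointly measurable random functions. Under A3, the linear first stage (1) is the case $Q=A(A'A)^{-1/2}$ and $h(t)=V+(A'A)^{1/2}t$. Define $\mathcal S$ with $Q$ in place of $A$.

The researcher chooses a bounded function $k\ge0$, such as the indicator of a set of treatment values. Let $\tau=\int k(h(t))\,dt$.

**Assumption B1** (Exogeneity and direct effects). $Z$ is independent of $(Q,h,Y(\cdot),G)$, and $\mathbb E(G\mid Q,h)=\gamma$.

**Assumption B2** (Relevance and moments). $\tau>0$ almost surely, and
$$\mathbb E\int k(h(t))\big(1+|t|+|G|+|Y(h(t))|\big)\,dt<\infty.$$

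**Assumption B3** (Support). $Z$ has a density $f$, and one of the following holds.

- (i) For known $0<\rho<r$, $f$ is positive on $\{|z|<r\}$, and almost surely $k(h(t))=0$ for all $|t|>\rho$.
- (ii) $f$ is positive on $\mathbb R^L$.

Suppose the first stage is linear and $k$ is the indicator of a set $\mathcal X$. Then B3(i) says that every unit can be moved to every treatment in $\mathcal X$ by an instrument value with $|z|\le\rho$. This is an analog of the common support condition of Imbens and Newey (2009).

The argument starts from Archimedes' hat-box theorem. If three instruments are uniform on a sphere, every linear index of them is uniform on an interval. Within a range that all units reach, a linear first stage then assigns treatment as if at random. The following lemma lets us reproduce this by smooth, possibly signed, reweighting in any dimension.

**Lemma 1.** Let $g$ be a smooth radial function on $\mathbb R^K$ with compact support in $\{|t|<r\}$. There is a smooth radial function $\mu$ on $\mathbb R^L$, with compact support in $\{|z|<r\}$, such that
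$$\int\varphi(Q'z)\mu(z)\,dz=\int\varphi g\,dt, \tag{5}$$
$$\int\varphi(Q'z)\nabla\mu(z)\,dz=Q\int\varphi\nabla g\,dt, \tag{6}$$
$$-\int\varphi(Q'z)\nabla\mu(z)z'\,dz=(I-QQ')\int\varphi g\,dt-Q\Big(\int\varphi(t)\nabla g(t)t'\,dt\Big)Q' \tag{7}$$
for every $Q$ with orthonormal columns and every locally integrable $\varphi$.

We call $\mu$ the *lift* of $g$. From now on, let $\mu$ be the lift of a function $g$ that equals one on $\{|t|\le\rho\}$. Under B3(ii), any $0<\rho<r$ will do. Define
$$W=-\frac{k(X)\nabla\mu(Z)}{f(Z)},\qquad \Omega=\mathbb E[\tau(I-QQ')].$$
A small shift in the center of $\mu$ changes the instruments, but it does not change any unit's distribution of treatments within the common range. The variable $W$ measures the response to this shift.

**Theorem 2.** Suppose (4) and B1–B3 hold.

1. Under B3(i),
$$\mathbb E(WZ')=\Omega\qquad\text{and}\qquad\mathbb E(WY)=\Omega\gamma.$$
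Under B3(ii), these equations hold in the limit when $\mu$ is replaced by $s^{K-L}\mu(\cdot/s)$ and $s\to\infty$. The null space of $\Omega$ is $\mathcal S$. Hence the identified set for $\gamma$ is contained in $\gamma+\mathcal S$.
2. Suppose we also maintain (1) and A3. Then the identified set for $\gamma$ equals $\gamma+\mathcal S$.
3. Suppose further that $\mathcal S=\{0\}$ and that $k$ is the indicator of a bounded open set $\mathcal X$. Let $\omega=\det(A'A)^{-1/2}$. Then
$$\bar Y(x)=\frac{\mathbb E[\omega Y(x)]}{\mathbb E(\omega)}$$
is point identified for almost every $x\in\mathcal X$.

The weight $\omega$ is positive and does not depend on $x$. Differences in $\bar Y$ are therefore average causal effects for one fixed population. If potential outcomes are linear, $\bar Y$ is affine, so linearity can be refuted separately from exclusion.

Without restrictions like those in (4), instrument validity is not testable when treatment is continuous (Gunsilius 2021). Under B1–B3 and $\mathcal S=\{0\}$, every nonzero $\gamma$ is detected.

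## 4 Estimation and Inference

We return to the model of section 2, with $K=1$ and $L\ge2$.

### 4.1 A Closed Form Expression

**Assumption C1** (Common range). $Z$ has a density $f$ that is positive on $\{|z|<r\}$. For known $\varepsilon>0$ and $\rho<r$, $|V|+\varepsilon\le\rho|A|$ almost surely.

Thus every unit can be moved to every treatment in $[-\varepsilon,\varepsilon]$. The origins of $X$ and $Z$ are normalizations.

Let $k$ be a smooth probability density supported in $[-\varepsilon,\varepsilon]$. Let $H(x)=\int\log|x-u|\,k(u)\,du$, and write $\dot H$ for its derivative. Take a smooth radial probability density on $\mathbb R^2$ with compact support in the annulus $\{\rho<|u|<r\}$. Let $\nu$ be the lift to $\mathbb R^L$ of its one-dimensional marginal. Define the $(L+1)$-vector
$$w(x,z)=\begin{pmatrix}\dot H(x)\nu(z)\\-k(x)\nabla\mu(z)\end{pmatrix}.$$

**Proposition 1.** Suppose (1), (2), A1–A5, and C1 hold, with $K=1$ and $\mathcal S=\{0\}$. Then
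$$\begin{pmatrix}\beta\\\gamma\end{pmatrix}=\mathbb E\left[\frac{w(X,Z)}{f(Z)}\,(X,\ Z')\right]^{-1}\mathbb E\left[\frac{w(X,Z)}{f(Z)}\,Y\right].$$

This is a just-identified linear IV regression of $Y$ on $(X,Z)$. Its first coefficient is the unweighted average treatment effect.

Suppose $f$ is known and bounded away from zero on the ball, as it can be when the instruments are randomized. Then the constructed instruments are bounded and vanish outside the ball. With iid data, the sample analog is asymptotically normal and the usual heteroskedasticity robust standard errors apply. The next result does not require $f$ to be known or smooth.

### 4.2 The Threshold for Root-$n$ Estimation

Fix positive constants $r,\underline f,\bar v,\sigma$, $\underline a<\bar a$, and $\kappa\le1/2$. Suppose $\underline f$ is at most the uniform density on the ball of radius $r$. Let $\mathcal M$ be the set of structures with $K=1$ that satisfy (1), (2), A1–A5, and the following.

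1. $|Z|\le r$, and $Z$ has a density $f\ge\underline f$ on this ball.
2. $|V|\le\bar v$ and $\underline a\le|A|\le\bar a$.
3. $\mathbb E(U^2+B^2+|G|^2)\le\sigma^2$.
4. The smallest eigenvalue of $\mathbb E(I-AA'/|A|^2)$ is at least $\kappa$.

Restriction 4 is a uniform version of $\mathcal S=\{0\}$. For $n$ iid observations, let
$$\mathcal R_n=\inf_{\hat\beta}\ \sup_{\mathcal M}\ \mathbb E|\hat\beta-\beta|.$$
Let $\mathcal R_n^0$ be the same minimax risk when it is also known that $G=0$ and that $Z$ is uniform on the ball.

**Theorem 3.** There are constants $c,\eta_1,\eta_2>0$, depending only on $L$ and the constants defining $\mathcal M$, such that the following hold for all $n$.

1. If $r\underline a>\bar v$, then
$$c^{-1}n^{-1/2}\le\mathcal R_n^0\le\mathcal R_n\le c\,n^{-1/2}.$$
2. If $r\underline a<\bar v$, then
$$c^{-1}n^{-1/2+\eta_1}\le\mathcal R_n^0\le\mathcal R_n\le c\,n^{-\eta_2}.$$

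Both upper bounds also hold for estimating $\gamma$.

The quantity $r\underline a$ is the distance the instruments can move the least responsive unit. The quantity $\bar v$ is the largest distance between a unit's baseline treatment and zero. Their comparison decides whether root-$n$ estimation is possible over $\mathcal M$, and knowing that all instruments are valid does not change the answer.

The proof also shows that identification degrades gradually when the instruments are discrete.

**Corollary 2.** Impose all restrictions of $\mathcal M$ except A2 and restriction 1. Suppose no nonzero polynomial of degree at most $N$ vanishes on the support of $Z$. Then the identified set for $(\beta,\gamma)$ has diameter at most $c\,q^N$, where $c$ and $q<1$ do not depend on $N$.

For example, this support condition holds on a product grid with $N+1$ values for each instrument.

## 5 Conclusion

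### Summary

In the models studied here, the identification of direct effects is governed by what the units' first stages have in common. With one treatment and linear potential outcomes, proportional first stages leave a line of direct effects and lead to an interval like MP's. Any departure from proportionality point identifies both the direct effects and the average treatment effect. A common range of treatments allows nonparametric potential outcomes. In the bounded linear model, it also marks the threshold for root-$n$ estimation.

### Future Research

We have not found the exact exponent in part 2 of theorem 3, or the rate when $r\underline a=\bar v$. With several treatments we identify only weighted average effects. Our estimators will be imprecise when first stages are nearly proportional, so inference that is uniform over this case would be useful. Finally, one could relax A4 continuously and derive the corresponding falsification frontier.

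## A Related Literature

### Falsification and Sensitivity Analysis

Small (2007) derives the line of direct effects consistent with the linear moment conditions, and MP build their frontier on it. Apfel and Windmeijer (2026) extend the FAS to mixtures of exclusion and exogeneity violations. Diegert, Masten, and Poirier (2026) derive bounds under heterogeneous effects. These papers report sets. We add structure on the first stage and characterize when the violations themselves are identified.

### Identification with Invalid Instruments

Kang et al. (2024) survey this literature. Known routes to point identification include a majority of valid instruments (Kang et al. 2016), direct effects that are orthogonal to the first stage across many instruments (Kolesár et al. 2015), and a nonlinear first stage (Gao and Wang 2023).

The closest results use heteroskedasticity: Lewbel (2012) and Tchetgen Tchetgen, Sun, and Walter (2021). The latter point out that latent first stage heterogeneity generates heteroskedasticity, and they impose orthogonality conditions related to A4. But they require treatment effects to be uncorrelated with first stage effects. This sets the middle term of (3) to zero, whereas our purpose is to separate that term from the last one.

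Learning direct effects from units with no first stage is also an established idea. Van Kippersluis and Rietveld (2018) use an observed subgroup. D'Haultfœuille, Hoderlein, and Sasaki (2024) locate such units through a first stage that is monotone in a scalar unobservable. Here every instrument may move every unit, and a unit's first stage type generally cannot be recovered from its data.

### Random Coefficient Models

With valid instruments, Heckman and Vytlacil (1998) identify $\beta$ by restricting first stage heterogeneity, and Masten and Torgovitsky (2016) use a scalar first stage unobservable. Masten (2018) identifies the distribution of the coefficient on the endogenous variable when the first stage has random coefficients. Hoderlein, Holzmann, and Meister (2017) show that the joint distribution of all coefficients is not identified.

Step 1 in our proof of theorem 1 adapts the moment arguments of Beran and Hall (1992) and Masten (2018). To our knowledge, the characterization by $\mathcal S$, the constructed instruments, and the threshold in theorem 3 are new.

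### Methods

Moment functions that eliminate unit-specific unobservables are instances of functional differencing (Bonhomme 2012). Dividing by the instrument density follows Lewbel (2000). Functions whose integrals vanish on all hyperplanes through a central ball are familiar from the interior problem of tomography (Natterer 1986), and the existence of the lift is a standard fact about Radon transforms. The use of polynomial approximation in lower bounds for functionals follows Lepski, Nemirovski, and Spokoiny (1999).

## B Proofs for section 2

**Proof of theorem 1.**

*Step 1: What the data reveal.* We have $Y=U+V'B+Z'C$. Fix $u\in\mathbb R^K$ and an integer $j\ge0$. By A1 and A5, the functions $\mathbb E[(u'X)^j\mid Z=z]$ and $\mathbb E[Y(u'X)^j\mid Z=z]$ are polynomials in $z$. By A2, the data determine their coefficients. Their homogeneous parts of degrees $j$ and $j+1$, evaluated at any $\theta\in\mathbb R^L$, are
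$$\mathbb E[(\theta'Au)^j]\qquad\text{and}\qquad\mathbb E[\theta'C\,(\theta'Au)^j].$$

By A5 and Cauchy–Schwarz, the functions $s\mapsto\mathbb E[e^{is\theta'Au}]$ and $s\mapsto\mathbb E[\theta'C\,e^{is\theta'Au}]$ are analytic on a strip around the real line. Their derivatives at zero are identified, so their values at $s=1$ are too. Varying $u$ and using uniqueness of Fourier transforms, we identify the distribution of $A'\theta$ and the regression of $\theta'C$ on $A'\theta$. By A4, this regression is
$$\mathbb E(\theta'C\mid A'\theta=t)=\theta'\gamma+t'b_\theta(t),\qquad b_\theta(t)=\mathbb E(B\mid A'\theta=t).$$

*Step 2: The outer set.* Use tildes for an observationally equivalent structure satisfying A1–A5. Let $e=\tilde\gamma-\gamma$ and $\Delta_\theta=b_\theta-\tilde b_\theta$. By step 1, for each $\theta$,
$$\theta'e=(A'\theta)'\Delta_\theta(A'\theta)\quad\text{almost surely.} \tag{8}$$
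Since $A'\theta$ and $\tilde A'\theta$ have the same distribution, Jensen's inequality gives
$$\mathbb E|\Delta_\theta(A'\theta)|^K\le2^K\big(\mathbb E|B|^K+\mathbb E|\tilde B|^K\big),$$
which does not depend on $\theta$.

By A3 and Fubini's theorem, $\mathbb P(A'\theta=0)=0$ for Lebesgue almost every $\theta$. Let $\Theta\sim N(0,I_L)$ be independent of $A$. Then (8) implies
$$\mathbb E\left[\frac{|\Theta'e|^K}{|A'\Theta|^K}\right]<\infty. \tag{9}$$

Now fix a matrix $a$ of rank $K$ with $e\notin\operatorname{col}(a)$. Write $e=e_\parallel+e_\perp$, where $e_\parallel\in\operatorname{col}(a)$ and $e_\perp\ne0$ is orthogonal to $\operatorname{col}(a)$. Then $\Theta'e_\parallel$ is a function of $a'\Theta$, while $\Theta'e_\perp$ is symmetric and independent of $a'\Theta$. By convexity,
$$\mathbb E\big(|\Theta'e|^K\mid a'\Theta\big)\ge\mathbb E|\Theta'e_\perp|^K>0.$$
Moreover $\mathbb E|a'\Theta|^{-K}=\infty$, because $a'\Theta$ is a nondegenerate normal vector in $\mathbb R^K$. So the expectation in (9) is infinite conditional on $A=a$. Hence $e\in\operatorname{col}(A)$ almost surely. That is, $e\in\mathcal S$.

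*Step 3: Sharpness.* Let $e\in\mathcal S$ and $\xi=(A'A)^{-1}A'e$. Then $A\xi=e$, so $X'\xi=V'\xi+Z'e$. Therefore
$$(\tilde U,\tilde B,\tilde G)=(U+V'\xi,\ B-\xi,\ G+e)$$
generates the same $Y$. This structure satisfies A1–A4 with $\tilde\gamma=\gamma+e$. It satisfies A5 when $(A'A)^{-1}$ has all moments. This proves part 1.

*Step 4: The average effect.* Let $K=1$, and pick $\theta$ with $\mathbb P(A'\theta=0)=0$. By (8), any observationally equivalent structure satisfies
$$\beta-\tilde\beta=\mathbb E[\Delta_\theta(A'\theta)]=\mathbb E[\theta'e/A'\theta].$$
If $\mathcal S=\{0\}$, then $e=0$ and $\tilde\beta=\beta$. This proves part 2. If $A=Rd$, then $e=td$ for some $t$, and the right side is $t\,\mathbb E(1/R)$. Step 3 attains every $t$. This proves part 3. ∎

**Proof of corollary 1.** In part 1, $\gamma$ is point identified. So the model is not refuted exactly when $\delta_\ell\ge|\gamma_\ell|$ for all $\ell$, and in that case the identified set for the average effect is $\{\beta\}$.

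In part 2, let $\delta_\ell(t)=|\gamma_\ell+td_\ell|$. The model is not refuted exactly when $\delta\ge\delta(t)$ for some $t$. Thus $t$ is compatible with a point on the frontier exactly when $\delta(t)$ is componentwise minimal among these vectors.

This happens if and only if $t$ lies in the interval spanned by the points $-\gamma_\ell/d_\ell$ with $d_\ell\ne0$. Outside the interval, moving toward it lowers every component with $d_\ell\ne0$. Inside, any move raises some component. Finally, at $t=-\gamma_\ell/d_\ell$, A4 gives
$$\beta-t\,\mathbb E(1/R)=\beta+\gamma_\ell\,\mathbb E(1/A_\ell)=\mathbb E(C_\ell/A_\ell).\qquad∎$$

## C Proofs for section 3

**Proof of lemma 1.** Suppose $g$ is supported in $\{|t|\le r_0\}$, with $r_0<r$. Its Fourier transform is $\hat g(u)=F(|u|)$. Here $F$ is even and entire, is real and rapidly decreasing on $\mathbb R$, and satisfies $|F(s)|\le c\,e^{r_0|\operatorname{Im}s|}$.

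Define $\mu$ by $\hat\mu(\zeta)=F(|\zeta|)$ for $\zeta\in\mathbb R^L$. Then $\mu$ is real, radial, and smooth. Since $F$ is even, $\hat\mu$ extends to the entire function $F(\sqrt{\zeta'\zeta})$ on $\mathbb C^L$. Also,
$$\big(\operatorname{Im}\sqrt{\zeta'\zeta}\big)^2=\tfrac12\big(|\zeta'\zeta|-\operatorname{Re}\zeta'\zeta\big)\le|\operatorname{Im}\zeta|^2.$$
By the Paley–Wiener–Schwartz theorem, an entire function bounded by $c\,e^{r_0|\operatorname{Im}\zeta|}$ is the Fourier transform of a distribution supported in $\{|z|\le r_0\}$. So $\mu$ has the required support.

Because $\mu$ is radial, we may rotate coordinates so that $z=(t,y)$ with $t=Q'z$. The function $\int\mu(t,y)\,dy$ has Fourier transform $\hat\mu(u,0)=\hat g(u)$, so it equals $g(t)$. This gives (5).

Next, $\int\nabla_t\mu\,dy=\nabla g$ and $\int\nabla_y\mu\,dy=0$. These give (6) and the blocks of (7) that involve $t'$. The remaining blocks follow from $-\int\nabla_y\mu\,y'\,dy=g(t)I$, by integration by parts, and from $\int\nabla_t\mu\,y'\,dy=0$, because $\mu$ is even in $y$. ∎

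**Proof of theorem 2.**

*Part 1.* Let $\mathcal U=(Q,h,Y(\cdot),G)$. By B1 and B3, dividing by $f(Z)$ turns an expectation given $\mathcal U$ into a Lebesgue integral over $z$. All expectations below converge absolutely, by B2 and the compact support of $\mu$.

Under B3(i), the functions $k(h(t))$ and $k(h(t))Y(h(t))$ vanish outside $\{|t|\le\rho\}$. On that set, $g=1$ and $\nabla g=0$. So (6) and (7) give
$$\mathbb E[W\,Y(X)\mid\mathcal U]=0,\qquad\mathbb E[WZ'\mid\mathcal U]=\tau(I-QQ').$$
Thus $\mathbb E(WZ')=\Omega$. Since $\tau(I-QQ')$ is a function of $(Q,h)$, B1 gives
$$\mathbb E(WY)=\mathbb E[\tau(I-QQ')G]=\Omega\gamma.$$

Under B3(ii), $s^{K-L}\mu(\cdot/s)$ is the lift of $g_s=g(\cdot/s)$. For $s\ge1$, the functions $g_s(t)$, $\nabla g_s(t)$, and $\nabla g_s(t)t'$ are uniformly bounded. They converge pointwise to $1$, $0$, and $0$. The two equations then hold in the limit, by (6), (7), B2, and dominated convergence.

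Finally, $e'\Omega e=\mathbb E[\tau\,|(I-QQ')e|^2]$. Since $\tau>0$, this is zero exactly when $e\in\mathcal S$.

*Part 2.* For $e\in\mathcal S$, let $\xi=(A'A)^{-1}A'e$. Define $\tilde G=G+e$ and $\tilde Y(x)=Y(x)-(x-V)'\xi$. The observed outcome is unchanged, and B1 and B3 hold. B2 holds because $\tilde Y(h(t))=Y(h(t))-e'Qt$.

*Part 3.* By part 1, $\gamma$ is identified. Let $\varphi$ be bounded and vanish outside $\mathcal X$. Write $Y-Z'\gamma=Y(X)+Z'(G-\gamma)$. By B1, the second term has mean zero given $(X,Z)$. Under B3(i), (5) and the change of variables $x=h(t)$ give
$$\mathbb E\left[\frac{\varphi(X)\mu(Z)}{f(Z)}(Y-Z'\gamma)\right]=\int\varphi(x)\,\mathbb E[\omega Y(x)]\,dx,$$
$$\mathbb E\left[\frac{\varphi(X)\mu(Z)}{f(Z)}\right]=\mathbb E(\omega)\int\varphi(x)\,dx.$$
Under B3(ii), both equations hold in the limit as in part 1. Since $\varphi$ is arbitrary, $\bar Y$ is identified almost everywhere on $\mathcal X$. ∎

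## D Proofs for section 4

Let $\Phi(a)=(\log|a|,\ a'/|a|)'$. Its Jacobian satisfies
$$\mathrm D\Phi(a)=\begin{pmatrix}a'/|a|^2\\(I-aa'/|a|^2)/|a|\end{pmatrix},\qquad \mathrm D\Phi(a)\,a=(1,0,\dots,0)'.$$
Let $\vartheta=(\beta,\gamma')'$ and $\Omega=\mathbb E[(I-AA'/|A|^2)/|A|]$. Define
$$\mathbf y=\mathbb E[\mathrm D\Phi(A)C],\qquad \mathbf J=\mathbb E[\mathrm D\Phi(A)(A,\ I)]=\begin{pmatrix}1&\mathbb E(A'/|A|^2)\\0&\Omega\end{pmatrix}. \tag{10}$$
Since $C=AB+G$, A4 gives $\mathbf y=\mathbf J\vartheta$. The matrix $\mathbf J$ is invertible when $\mathcal S=\{0\}$. On $\mathcal M$ we have $\Omega\succeq(\kappa/\bar a)I$, so $\mathbf J^{-1}$ is uniformly bounded.

Below, $c$ denotes a positive constant that may change between lines. It does not depend on $n$, on $m$, or on the structure in $\mathcal M$.

**Proof of proposition 1.** We first show that, whenever $|v|+\varepsilon\le\rho|a|$,
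$$\int w(v+a'z,z)\,dz=0,\qquad\int w(v+a'z,z)\,z'\,dz=\mathrm D\Phi(a). \tag{11}$$

For the last $L$ rows, apply (6) and (7) with $Q=a/|a|$ and $\varphi(t)=k(v+|a|t)$. This function vanishes for $|t|>\rho$ and integrates to $1/|a|$.

For the first row, note that $\nu$ is the lift of the density of $S\cos\Xi$. Here $\Xi$ is a uniform angle, and $S$ is an independent radius with $S\ge\rho_1$ for some $\rho_1>\rho$. We use the classical integral
$$\mathbb E\log|y+s\cos\Xi|=\log(s/2)\qquad\text{for }|y|\le s.$$
On the open set where $|v|+\varepsilon<\rho_1|a|$, this and (5) give
$$\int H(v+a'z)\nu(z)\,dz=\int\mathbb E\log\big|v-u+|a|S\cos\Xi\big|\,k(u)\,du=\log|a|+\mathbb E\log(S/2).$$
The function $H$ is smooth and $\nu$ has compact support. Differentiating in $v$ and in $a$ gives the first row of (11).

Given the coefficients, $(Y,X,Z')$ is affine in $Z$ with slopes $(C,A,I)$. So A1 and (11) give
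$$\int\mathbb E\big[w(X,Z)(Y,X,Z')\mid Z=z\big]\,dz=(\mathbf y,\ \mathbf J). \tag{12}$$
The left side equals $\mathbb E[w(X,Z)(Y,X,Z')/f(Z)]$. The result follows from $\mathbf y=\mathbf J\vartheta$. ∎

The next lemma estimates integrals like (12) without knowing $f$.

**Lemma 2.** Let $\mathcal Z$ be a ball or a cube on which $f\ge\underline f$. Let $N_n=\lfloor n^{1/(8L)}\rfloor$. There are weights $\lambda_i$ and an event $\mathcal E_n$, both determined by $Z_1,\dots,Z_n$, with $\mathbb P(\mathcal E_n^c)\le c\,n^{-1/2}$ and the following property. If $(\xi_i,Z_i)$ are iid, $M(z)=\mathbb E(\xi\mid Z=z)$, and $\mathbb E(\xi^2\mid Z=z)\le s^2$ on $\mathcal Z$, then
$$\mathbb E\left[\mathbf 1_{\mathcal E_n}\Big|\sum_i\lambda_i\xi_i-\int_{\mathcal Z}M\Big|\right]\le c\Big(s\,n^{-1/2}+\inf_{\deg P\le N_n}\ \sup_{\mathcal Z}|M-P|\Big).$$

**Proof of lemma 2.** Let $p$ stack a basis of the polynomials of degree at most $N_n$ that is orthonormal in $L^2(\mathcal Z,dz)$. Set $p=0$ outside $\mathcal Z$.

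Markov's inequality on convex bodies (Wilhelmsen 1974) states that $\sup|\nabla P|\le cN_n^2\sup|P|$ on $\mathcal Z$ for these polynomials. So $|P|$ exceeds half its maximum on a set of volume at least $c^{-1}N_n^{-2L}$. Hence $\sup P^2\le cN_n^{2L}\int_{\mathcal Z}P^2$, and therefore $\sup|p|^2\le cN_n^{2L}$.

Let $\hat\Sigma=n^{-1}\sum_ip(Z_i)p(Z_i)'$. Then $\mathbb E\hat\Sigma\succeq\underline fI$, and
$$\mathbb E|\hat\Sigma-\mathbb E\hat\Sigma|^2\le cN_n^{4L}/n\le c\,n^{-1/2}.$$
By Chebyshev's inequality, $\mathcal E_n=\{\hat\Sigma\succeq\underline fI/2\}$ has the stated probability. On this event, let
$$\lambda_i=n^{-1}p(Z_i)'\hat\Sigma^{-1}\int_{\mathcal Z}p.$$
Then $\sum_i\lambda_iP(Z_i)=\int_{\mathcal Z}P$ whenever $\deg P\le N_n$. Also $\sum_i\lambda_i^2\le2\operatorname{vol}(\mathcal Z)/(n\underline f)$, so $\sum_i|\lambda_i|\le c$. Write the error as
$$\sum_i\lambda_i\big(\xi_i-M(Z_i)\big)+\sum_i\lambda_i(M-P)(Z_i)-\int_{\mathcal Z}(M-P).$$
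Given the $Z_i$, the first term has mean zero and variance at most $cs^2/n$. The other two are bounded by $c\sup_{\mathcal Z}|M-P|$. ∎

**Proof of theorem 3.** Clearly $\mathcal R_n^0\le\mathcal R_n$. Steps 1–3 prove the upper bounds. Steps 4–6 prove the lower bounds.

*Step 1: Reduction to estimating $(\mathbf y,\mathbf J)$.* On $\mathcal M$ we have $|\vartheta|\le\sigma$. Given estimates $(\hat{\mathbf y},\hat{\mathbf J})$, let $\hat\vartheta$ minimize $|\hat{\mathbf y}-\hat{\mathbf J}t|$ over $|t|\le\sigma$. The triangle inequality gives
$$|\mathbf J(\hat\vartheta-\vartheta)|\le2\big(|\hat{\mathbf y}-\mathbf y|+\sigma|\hat{\mathbf J}-\mathbf J|\big).$$
We obtain the estimates from lemma 2, and set $\hat\vartheta=0$ outside $\mathcal E_n$. This adds at most $c\,n^{-1/2}$ to the risk. Since the loss is bounded, it suffices to consider large $n$.

*Step 2: The upper bound in part 1.* Choose $\varepsilon>0$ and $\rho<r$ with $\bar v+\varepsilon\le\rho\underline a$. Then C1 holds throughout $\mathcal M$. Apply lemma 2 on the ball of radius $r$ to each entry of $w(X,Z)(Y,X,Z')$.

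The conditional second moments are uniformly bounded. The conditional means are the entries of
$$\mathbb E\big[w(V+A'z,z)\,(U+VB+C'z,\ V+A'z,\ z')\big].$$
Their derivatives of each order are bounded uniformly over $z\in\mathbb R^L$ and over $\mathcal M$. By Jackson's theorem, a function on a cube with bounded derivatives up to order $j$ is within $cN^{-j}$ of a polynomial of degree $N$. With $j=4L$, this error is at most $c\,n^{-1/2}$. The bound follows from (12) and step 1.

*Step 3: The upper bound in part 2.* Let $u=1-|a|^2/\bar a^2$. For $\underline a\le|a|\le\bar a$, $u$ lies in a compact subset of $[0,1)$, and
$$\log|a|=\log\bar a+\tfrac12\log(1-u),\qquad a/|a|=(a/\bar a)(1-u)^{-1/2}.$$
Truncate both power series in $u$ at order $m\ge1$. This gives a vector polynomial $\Phi_m(a)=\sum_\alpha b_\alpha a^\alpha$ of degree at most $2m+1$, with $\sum_\alpha|b_\alpha|\le c^m$. For some $q_0<1$,
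$$\sup_{\underline a\le|a|\le\bar a}|\mathrm D\Phi_m(a)-\mathrm D\Phi(a)|\le c\,q_0^m.$$
Define $(\mathbf y_m,\mathbf J_m)$ by the expectations in (10), with $\Phi_m$ in place of $\Phi$. These are within $c\,q_0^m$ of $(\mathbf y,\mathbf J)$.

Let $\mathcal Z=[-r/\sqrt L,\ r/\sqrt L]^L$. For a multi-index $\alpha$, write $[\alpha]=\sum_\ell\alpha_\ell$. Let $P_\alpha$ be the product Legendre polynomial on $\mathcal Z$, scaled so that $\int_{\mathcal Z}z^\alpha P_\alpha(z)\,dz=1$. It is orthogonal to every other monomial of degree at most $[\alpha]$.

On $[-1,1]$, the standard Legendre polynomial of degree $j$ is bounded by one, and its integral against $t^j$ is $2^{j+1}(j!)^2/(2j+1)!\ge2^{-j}/(2j+1)$. So $\sup_{\mathcal Z}|P_\alpha|\le c^{[\alpha]+1}$. By the multinomial theorem,
$$\frac{\alpha!}{[\alpha]!}\int_{\mathcal Z}(v+a'z)^{[\alpha]}P_\alpha(z)\,dz=a^\alpha\qquad\text{for all }(v,a).$$
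Differentiating in $v$ and in $a$ shows that
$$w_m(x,z)=\mathbf 1_{\mathcal Z}(z)\sum_{\alpha\ne0}b_\alpha\frac{\alpha!}{([\alpha]-1)!}\,x^{[\alpha]-1}P_\alpha(z)$$
satisfies (11) for all $(v,a)$, with $\Phi_m$ in place of $\Phi$. It therefore satisfies (12) with right side $(\mathbf y_m,\mathbf J_m)$.

Since $X$ is bounded and $\alpha!\le[\alpha]!$, we have $|w_m(X,Z)|\le c_1^m$ for some $c_1>1$. Let $m=\lfloor\log n/(4\log c_1)\rfloor$. On $\mathcal Z$, the conditional mean of $w_m(X,Z)(Y,X,Z')$ is a polynomial of degree at most $4m+2$, which is below $N_n$ for large $n$. So lemma 2 estimates $(\mathbf y_m,\mathbf J_m)$ with error at most $c\,n^{-1/4}$. The total risk is at most $c(n^{-1/4}+q_0^m)\le c\,n^{-\eta_2}$ for some $\eta_2>0$.

*Step 4: A family of perturbations.* Let $a_1=\underline a$ and pick $a_2\in(a_1,\bar a]$. For part 2, pick $a_2$ so that $ra_2<\bar v$. Define a reference structure with $G=0$ and the following independent components.

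- $Z$ is uniform on the ball, and $V$ is uniform on $[-\bar v,\bar v]$.
- $A$ equals $R$ times the $\Lambda$th coordinate vector, where $R$ is uniform on $[a_1,a_2]$ and $\Lambda$ is uniform on $\{1,\dots,L\}$.
- $U$ and $B$ are centered logistic with scale $\varsigma$, small enough that $\mathbb E(U^2+B^2)\le\sigma^2/2$.

This structure is in $\mathcal M$, since $\mathbb E(I-AA'/|A|^2)=(1-1/L)I$. Let $p(u,b)$ be the density of $(U,B)$. Both of its partial derivatives are bounded in absolute value by $p/\varsigma$.

Let $\Delta_U(v,a)$ and $\Delta_B(v,a)$ be functions with $\epsilon\sup(|\Delta_U|+|\Delta_B|)\le\varsigma/2$. On the event $\Lambda=1$, replace the density of $(U,B)$ given $(V,R)=(v,a)$ by
$$p-\epsilon\Delta_U(v,a)\,\partial_up-\epsilon\Delta_B(v,a)\,\partial_bp.$$
This is a density between $p/2$ and $3p/2$. So the new structure is in $\mathcal M$ and has $G=0$. Its average effect exceeds the reference value by $\epsilon\,\mathbb E[\Delta_B(V,R)]/L$.

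Let $p_x$ be the reference density of $U+Bx$. Then $|\dot p_x|\le p_x/\varsigma$. Integration by parts shows that the perturbation changes this density to $p_x-\epsilon(\Delta_U+x\Delta_B)\dot p_x$. The distribution of $(V,A,Z)$ is unchanged. Hence, even if $\Lambda$ is observed, the likelihood ratio for one observation differs from one by at most
$$\frac\epsilon\varsigma\,\Big|\mathbb E\big[\Delta_U(V,R)+X\Delta_B(V,R)\mid X,Z,\Lambda=1\big]\Big|. \tag{13}$$

Suppose (13) is at most $1/(2\sqrt n)$ almost surely. Then the chi-squared divergence for one observation is at most $1/(4n)$, and the Kullback–Leibler divergence for the sample is at most $1/4$. By Pinsker's inequality, the total variation distance is below $1/2$. Le Cam's two-point bound then gives
$$\mathcal R_n^0\ge\epsilon\,\mathbb E[\Delta_B(V,R)]/(4L). \tag{14}$$
Take $\Delta_U=0$, $\Delta_B=1$, and $\epsilon$ a small multiple of $n^{-1/2}$. This proves the lower bound in part 1.

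*Step 5: A perturbation that is hard to detect.* For $m\ge1$, let $\phi(t)=\max\{1-t^2,0\}^m$. Define
$$F(v,a)=\phi\Big(\frac v{\bar v}\Big)\,\phi\Big(\frac{2a-a_1-a_2}{a_2-a_1}\Big),\qquad F_j=\frac{\partial_a^j\partial_v^{m-j}F}{m!},\quad 0\le j\le m.$$
Write $\mathbb E_*$ for expectation given $X=x$, $Z=z$, and $\Lambda=1$, where $z_1\ne0$. Under this conditioning, $V=x-Rz_1$, and $R$ is uniform on $\{a\in[a_1,a_2]:|x-az_1|\le\bar v\}$.

For $j\ge1$, consider the function
$$a\mapsto(\partial_a^{j-1}\partial_v^{m-j}F)(x-az_1,a).$$
It is Lipschitz and vanishes outside that interval. Its derivative is $m!\,(F_j-z_1F_{j-1})(x-az_1,a)$ almost everywhere, and this derivative integrates to zero. Therefore $\mathbb E_*F_j=z_1\mathbb E_*F_{j-1}$, and so $\mathbb E_*F_j=z_1^j\,\mathbb E_*F_0$.

Let $T(s)=\sum_{j=0}^{m+1}t_js^j$ be the monic Chebyshev polynomial of degree $m+1$ on $[-r,r]$. It satisfies $|T|\le r(r/2)^m$ there. Define
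$$\Delta_B=\frac1a\sum_{j=1}^{m+1}t_jF_{j-1},\qquad\Delta_U=t_0F_0-v\Delta_B.$$
Since $x=V+Rz_1$,
$$\mathbb E_*(\Delta_U+x\Delta_B)=\mathbb E_*\Big[t_0F_0+z_1\sum_{j=1}^{m+1}t_jF_{j-1}\Big]=T(z_1)\,\mathbb E_*F_0.$$
Rodrigues' formula for the Legendre polynomials gives $|\phi^{(m)}|\le2^mm!$. So $|F_0|\le(2/\bar v)^m$, and
$$|\mathbb E_*(\Delta_U+x\Delta_B)|\le r\,(r/\bar v)^m. \tag{15}$$

Next consider the mean of $\Delta_B$. For $j<m$, $F_j$ integrates to zero over $v$. Only the term $F_m/a$ remains. Integrating by parts $m$ times in $a$ gives
$$\mathbb E[\Delta_B(V,R)]=\mathbb E[F(V,R)R^{-m-1}]\ge a_2^{-m-1}(m+1)^{-2}. \tag{16}$$
The inequality uses $\phi(t)\ge(1-|t|)^m$ on $[-1,1]$.

Finally, Cauchy's estimate on discs of radius one gives $|\phi^{(j)}|\le j!\,5^m$. The roots of $T$ lie in $[-r,r]$, so $\sum_j|t_j|\le(1+r)^{m+1}$. Since $j!(m-j)!\le m!$, there is a constant $c_2>r/\bar v$ with $\sup(|\Delta_U|+|\Delta_B|)\le c_2^m$ for all $m\ge1$.

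*Step 6: The lower bound in part 2.* Let $\varrho=r/(\bar vc_2)<1$. Let $m\ge1$ be the smallest integer with $\varrho^m\le n^{-1/2}$. Set $\epsilon=\epsilon_0c_2^{-m}$, where $\epsilon_0=\varsigma/(2\max\{1,r\})$.

The perturbation is then admissible. By (15), expression (13) is at most $\varrho^m/2\le1/(2\sqrt n)$. So (14) and (16) give
$$\mathcal R_n^0\ge\frac{(c_2a_2)^{-m}}{c\,(m+1)^2}=\frac{\varrho^m}{c\,(m+1)^2}\Big(\frac{\bar v}{ra_2}\Big)^m.$$
Here $\varrho^m\ge\varrho\,n^{-1/2}$, the ratio $\bar v/(ra_2)$ exceeds one, and $m$ is within one of $\log n/(2\log(1/\varrho))$. Hence the right side is at least $c^{-1}n^{-1/2+\eta_1}$ for some $\eta_1>0$. ∎

**Proof of corollary 2.** Since $|\vartheta|\le\sigma$, we may assume $N\ge3$. Let $m=\lfloor(N-1)/2\rfloor$. For $1\le j\le2m+1$, the functions $\mathbb E(X^j\mid Z=z)$ and $\mathbb E(YX^{j-1}\mid Z=z)$ are polynomials of degree at most $N$. The data therefore determine them on all of $\mathbb R^L$.

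By step 3 above, these polynomials determine $(\mathbf y_m,\mathbf J_m)$. So two observationally equivalent structures have values of $(\mathbf y,\mathbf J)$ within $c\,q_0^m$ of each other. Now use
$$\mathbf J(\vartheta-\tilde\vartheta)=(\mathbf y-\tilde{\mathbf y})+(\tilde{\mathbf J}-\mathbf J)\tilde\vartheta$$
and the uniform bound on $\mathbf J^{-1}$. The result follows with $q=\sqrt{q_0}$. ∎
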